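# The Minimax Consensus-Optimality Trade-off in Nonconvex Collaborative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn from different data over a network must weigh fitting their own losses against agreeing with their neighbors. We determine the best attainable trade-off for smooth nonconvex losses, up to absolute constants. Suppose that $N$ agents have initial loss gaps at most $\Delta$, and that the gradients of neighbors differ by at most $\eta$. Put $\rho=\min\{1,\eta\sqrt{\log N}/\varepsilon\}$. For large networks and small $\varepsilon$, root-mean-square stationarity $\varepsilon$ costs a worst-case consensus error of order $\rho\Delta/\varepsilon$. Making every agent $\varepsilon$-stationary costs $\sqrt\rho\,\Delta/\varepsilon$. The upper bounds hold on every network and do not depend on the spectral gap, the smoothness constant or the model dimension. The lower bounds hold even with unlimited communication and computation. We also show that generalized consensus-based SGD attains the minimax trade-off for convex losses, while for nonconvex losses all its fixed points can miss it by a polynomial factor.

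## 1 Introduction

Networks of robots, sensors and mobile devices increasingly train models on data that stay where they were collected. Nearby agents tend to see similar data, but small differences accumulate over a large network. A single shared model may then suit few agents. Separate training has the opposite defect: on nonconvex losses, two agents with nearly identical data can end up with very different models.

Jiang, Balu, Hegde and Sarkar [1] studied this as a trade-off between *consensus* and *optimality*. Their algorithm g-CDSGD has a parameter that moves the agents from full agreement to their individual solutions. Their bounds describe particular algorithms, which leaves two questions open. How much disagreement does a given accuracy force on any method? Does tuning the parameter attain that amount?

**Our contributions**: We answer both questions. Specifically, we:

- (**Algorithmic**) introduce *staggered selection*, which joins different training runs without a jump between neighbors, and *reweighted descent*, which produces runs that similar agents can share;
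- (**Theoretical**) determine the minimax trade-off over all networks with at most $N$ agents, for both average and worst-agent optimality (Theorems 1 and 2);
- (**Theoretical**) determine the average-optimality trade-off on $D$-dimensional tori, where $\sqrt D$ replaces $\sqrt{\log N}$ (Theorem 3);
- (**Algorithmic**) give a decentralized stochastic method within a factor $O(\sqrt{\log N})$ of the minimax bound, whose number of rounds is independent of the network (Theorem 4);
- (**Theoretical**) show that g-CDSGD is minimax optimal for convex losses and suboptimal for nonconvex ones (Proposition 1 and Theorem 5).

**Table 1:** Consensus error at optimality error $\varepsilon$, for small $\eta/\varepsilon$.

| Method | Losses | Consensus error |
|---|---|---|
| g-CDSGD (Proposition 1) | convex | $O(\eta\Delta/\varepsilon^2)$ |
| g-CDSGD on a ring (Theorem 5) | nonconvex | $\tilde\Omega\big((\Delta/\varepsilon)\sqrt{\eta/\varepsilon}\big)$ |
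| One model per cluster, with the clusters of [11] | nonconvex | $O\big((\Delta/\varepsilon)\sqrt{\eta\log N/\varepsilon}\big)$ |
| Algorithm 3 [this paper] | nonconvex | $O(\eta\Delta\log N/\varepsilon^2)$ |
| Algorithms 1 and 2 [this paper] | nonconvex | $O(\eta\Delta\sqrt{\log N}/\varepsilon^2)$ |
| Any method [this paper] | nonconvex | $\Omega(\eta\Delta\sqrt{\log N}/\varepsilon^2)$ |

**Related work**: Analyses of decentralized SGD [2–5] control disagreement through the step size and the spectrum of the network. Constant-step methods descend on a penalized objective [1, 6]. Such penalties also underlie multitask and personalized learning, where the trade-off has been studied under strong convexity [7, 8]. Reproducibility [9] and approximate replicability [10] ask a related question about two independent runs on the same distribution. Here the losses differ and the agents may cooperate freely. To our knowledge, earlier work gives neither a nonconvex trade-off linear in $\eta$ on arbitrary networks nor a matching converse.

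Several of our tools have earlier sources.

- Scaling by the distance to a cluster boundary appears in metric embedding and Lipschitz extension [12, 13]. Square-root losses are known for random partitions of Euclidean space [14].
- We use the Poisson representation of [15] and the correlated sampling of [16].
- The analysis of reweighted descent uses the mixture bound of [17], and the procedure resembles stochastic localization [18].
- Periodicity was used to control stationary points in [19].

**Outline**: Section 2 defines the trade-off, Section 3 gives the algorithms, and Section 4 states the results. Section 5 concludes. All proofs are in Supplementary Section A.

## 2 Problem Formulation

A network is a connected graph on $N\ge2$ agents, with a symmetric doubly stochastic matrix $\Pi=(\pi_{jl})$ whose off-diagonal entries vanish outside the edges. Agent $j$ has a loss $f_j:\mathbb R^d\to\mathbb R$ and a model $\theta^j$. Write $\Theta=(\theta^1,\dots,\theta^N)$ and
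$$\eta_{jl}=\sup_\theta\|\nabla f_j(\theta)-\nabla f_l(\theta)\|.$$

**Assumption 1.** Each $\nabla f_j$ is $L$-Lipschitz, and $f_j(0)-\inf f_j\le\Delta$.

**Assumption 2.** Every edge $\{j,l\}$ satisfies $\eta_{jl}\le\eta$.

**Definition 1.** The consensus error and the two optimality errors are given by
$$\mathrm{Con}(\Theta)^2=\frac1N\sum_{j,l}\pi_{jl}\|\theta^j-\theta^l\|^2,$$
$$\mathrm{Opt}(\Theta)^2=\frac1N\sum_j\|\nabla f_j(\theta^j)\|^2,\qquad \mathrm{Opt}_\infty(\Theta)=\max_j\|\nabla f_j(\theta^j)\|.$$

Optimality thus refers to each agent's own loss. For the summed loss there is no conflict once communication is unlimited, since all agents can adopt the same approximately stationary point.

These are the quantities that g-CDSGD balances. With exact gradients its update is
$$\theta^j\leftarrow(1-\omega)\sum_l\pi_{jl}\theta^l+\omega\big(\theta^j-\alpha\nabla f_j(\theta^j)\big).$$
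Put $\lambda=(1-\omega)/(\omega\alpha)$. Up to a positive factor, the Lyapunov function of [1] is $V_\lambda(\Theta)=\frac1N\sum_jf_j(\theta^j)+\frac\lambda4\mathrm{Con}(\Theta)^2$. The fixed points are the solutions of
$$\nabla f_j(\theta^j)=-\lambda\sum_l\pi_{jl}(\theta^j-\theta^l)\qquad\text{for all }j.\tag{1}$$

**Definition 2.** Fix $L,\Delta,\eta,\varepsilon>0$. The trade-off of a network is
$$\delta(\Pi)=\sup_{d,\,f_1,\dots,f_N}\ \inf\{\mathrm{Con}(\Theta):\mathrm{Opt}(\Theta)\le\varepsilon\},$$
where the losses satisfy Assumptions 1 and 2. Let $\delta_N$ be the supremum of $\delta(\Pi)$ over networks with at most $N$ agents. Define $\delta_{N,\infty}$ in the same way using $\mathrm{Opt}_\infty$.

A lower bound on these quantities says that no better configuration exists, so it applies to every algorithm. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

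## 3 Proposed Algorithms

### 3.1 Generating and selecting training runs

The algorithms first generate candidate runs and then assign each agent a point on one run. Candidates are indexed by a finite measure space $(Z,Q)$. Candidate $z$ is a piecewise linear path $x_z:[0,1]\to\mathbb R^d$ with $x_z(0)=0$. Agent $j$ has a bounded *affinity* $a_j:Z\to[0,\infty)$. Norms of affinities are taken in $L^2(Q)$.

> **Algorithm 1: Staggered selection**
> 1. Draw one Poisson process $\{(z_i,T_i)\}$ on $Z\times(0,\infty)$ with intensity $Q\otimes\mathrm{Leb}$.
> 2. An agent with affinity $a$ gives point $i$ the score $a(z_i)^2/T_i$.
> 3. Let $S_1\ge S_2$ be its two largest scores, and let $z$ be the winning candidate. The agent outputs $\theta(a)=x_z(1-S_2/S_1)$.

An agent that is nearly indifferent between two runs stops early, close to their common starting point. Its output therefore changes continuously when the winner changes.

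All our runs have the form
$$x_0=0,\qquad x_{k+1}=x_k-\alpha g_k\quad(0\le k<K),\tag{2}$$
where
$$\varepsilon_1=\varepsilon/72,\qquad K\ge 2L\Delta/\varepsilon_1^2,\qquad \alpha=\Delta/(K\varepsilon_1^2).$$
We interpolate linearly, with $x(k/K)=x_k$. The quality of a run for a loss $f$ is measured by
$$G_f^2=\frac1K\sum_{k<K}\big(\|\nabla f(x_k)\|^2+\|g_k\|^2\big).$$

For the next algorithm, take $K$ large enough that $v:=K\varepsilon_1^2/\log N$ is at least $\max_{j,l}\eta_{jl}^2$.

> **Algorithm 2: Reweighted descent (one candidate)**
> 1. Choose an agent $J$ uniformly at random. Set $w_0(l)=1/N$ for all $l$.
> 2. For $k=0,\dots,K-1$:
>    - take step (2) with $g_k=\sum_lw_k(l)\nabla f_l(x_k)$;
>    - draw $Y_k\sim\mathcal N(\nabla f_J(x_k),vI)$;
>    - set $w_{k+1}(l)\propto w_k(l)\exp\big(-\|Y_k-\nabla f_l(x_k)\|^2/2v\big)$, with total weight one.

The run is a function of $z=(Y_0,\dots,Y_{K-1})$ alone. Noise enters only through the weights, which is why the dimension will not appear in the bounds. Let $P_j$ be the law of $z$ given $J=j$, and let $Q=\frac1N\sum_jP_j$. With $\chi(r)=\min\{1,(2-r)_+\}$, define
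$$a_j=\sqrt{dP_j/dQ}\;\chi\big(G_{f_j}/(8\varepsilon_1)\big).\tag{3}$$

Algorithm 2 uses exact gradients and averages over the whole network. The following variant needs neither.

> **Algorithm 3: Local SGD with staggered selection**
> 1. Each agent $z$ runs (2) on its own loss, with $K=\lceil2L\Delta/\varepsilon_1^2\rceil$ and unbiased minibatch gradients of variance at most $\varepsilon_1^2$. It repeats the run independently until $\frac1K\sum_k\|g_k\|^2\le64\varepsilon_1^2$.
> 2. It draws the first two arrivals of a unit-rate Poisson process. It sends these and its run to all agents within $\varepsilon/(2\eta)$ hops.
> 3. Agent $j$ applies steps 2 and 3 of Algorithm 1 with
> $$a_j(z)=\big(e^{-\beta\,\mathrm{dist}(j,z)}-(4N)^{-1/2}\big)_+,\qquad\beta=(\eta/\varepsilon)\log(4N).$$

### 3.2 Tools for the analysis

The first lemma is the source of the linear dependence on $\eta$.

**Lemma 1.** Let $a,b$ be affinities of positive norm. Suppose that $\int_0^1\|\dot x_z\|^2dt\le R^2$ wherever $a(z)+b(z)>0$.

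(i) The output $\theta(a)$ has the law of $x_z(t)$, where $z\sim a^2Q/\|a\|^2$ and $t$ is independent and uniform on $[0,1]$. In particular, $\|\theta(a)\|\le R$.

(ii) We have
$$\big(\mathbb E\|\theta(a)-\theta(b)\|^2\big)^{1/2}\le\frac{4R\|a-b\|}{\min\{\|a\|,\|b\|\}}.$$

**Lemma 2.** If $f$ satisfies Assumption 1, then every run (2) satisfies
$$G_f^2\le4\varepsilon_1^2+\frac2K\sum_k\|\nabla f(x_k)-g_k\|^2,$$
$$\int_0^1\|\nabla f(x(t))\|^2dt\le\tfrac54G_f^2,\qquad\int_0^1\|\dot x\|^2dt=\frac{\Delta^2}{\varepsilon_1^4}\cdot\frac1K\sum_k\|g_k\|^2.$$

**Lemma 3.** The affinities (3) satisfy
$$a_j^2\le N,\qquad\tfrac34\le\|a_j\|^2\le1,\qquad\|a_j-a_l\|\le\eta_{jl}\sqrt{\log N}/\varepsilon_1.$$
If $a_j(z)>0$, then $\int_0^1\|\nabla f_j(x_z(t))\|^2dt\le\varepsilon^2/16$ and $\int_0^1\|\dot x_z\|^2dt\le(16\Delta/\varepsilon_1)^2$.

For the converse we use losses whose stationary points must estimate a parameter $p$ and then magnify small differences between estimates.

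**Lemma 4.** There are absolute constants $\kappa,C_0>0$ with the following property. For all integers $D,M\ge1$ there are Lipschitz, coercive functions $F_p$, indexed by the unit ball of $\mathbb R^D$, of a variable $\theta=(u,y,t)$ with $u\in\mathbb R^D$, such that:

(i) $\nabla F_p$ is $C_0M$-Lipschitz, $F_p(0)-\inf F_p\le C_0$, and $\sup\|\nabla F_p-\nabla F_{p'}\|\le C_0\|p-p'\|$;

(ii) if $\|\nabla F_p(\theta)\|\le\kappa$, then $\|u-p\|\le1/100$;

(iii) if in addition $\|\nabla F_{p'}(\theta')\|\le\kappa$ and $\|u-u'\|^2\ge32/M$, then $\|\theta-\theta'\|\ge1/2$.

## 4 Analysis and Main Results

### 4.1 The optimal trade-off

The first theorem does not refer to $\Pi$. One random configuration controls all pairs of agents.

**Theorem 1** (Achievability). Let Assumptions 1 and 2 hold, and put $\rho_{jl}=\min\{1,\eta_{jl}\sqrt{\log N}/\varepsilon\}$.

(a) Algorithm 1 with the affinities (3) gives, for all $j$ and $l$,
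$$\mathbb E\|\nabla f_j(\theta^j)\|^2\le\frac{\varepsilon^2}{16},\qquad\big(\mathbb E\|\theta^j-\theta^l\|^2\big)^{1/2}\le C\,\frac\Delta\varepsilon\,\rho_{jl}.$$

(b) There is also a random configuration with $\|\nabla f_j(\theta^j)\|\le\varepsilon$ and $\|\theta^j\|\le C\Delta/\varepsilon$ for all $j$ almost surely, and $\Pr(\theta^j\ne\theta^l)\le C\rho_{jl}$ for all $j,l$.

**Theorem 2** (Minimax trade-off). Put $\rho=\min\{1,\eta\sqrt{\log N}/\varepsilon\}$. Suppose that $N\ge C$ and $\varepsilon/\eta\le N^{1/3}$. Then
$$\delta_N\asymp\frac\Delta\varepsilon\,\rho\qquad\text{if }\ \frac{L\Delta}{\varepsilon^2}\ge C\log N,$$
$$\delta_{N,\infty}\asymp\frac\Delta\varepsilon\sqrt\rho\qquad\text{if }\ \frac{L\Delta}{\varepsilon^2}\ge C\Big(\log N+\frac{\varepsilon^2}{\eta^2}\Big).$$
Both upper bounds hold without any of these conditions.

*Remark 1.* Some restriction on $\varepsilon/\eta$ is necessary, since for $\varepsilon\ge2N\eta$ one model is $\varepsilon$-stationary for everyone. The two rates differ for the following reason. When every agent must be stationary, the hard instances force abrupt jumps across some edges. Under the average criterion, intermediate agents can spread each jump over many edges.

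Next consider the torus $\mathbb Z_m^D$, with $m\ge3$ and weight $1/(2D)$ on each edge. The case $D=1$ is a ring.

**Theorem 3** (Rings and tori). On this torus,
$$\delta(\Pi)\le C\,\frac\Delta\varepsilon\min\Big\{1,\frac{\eta\sqrt D}\varepsilon\Big\}.$$
A matching lower bound holds if $\varepsilon\le c\,\eta m\sqrt D$ and $L\Delta/\varepsilon^2\ge CD$. If $\varepsilon\ge\eta m\sqrt D$, then $\delta(\Pi)=0$.

**Theorem 4** (Decentralized stochastic method). Let Assumptions 1 and 2 hold, and let each agent have unbiased stochastic gradients of variance at most $\sigma^2$. Algorithm 3 uses at most $\varepsilon/(2\eta)$ communication rounds and, in expectation, $O\big((1+L\Delta/\varepsilon^2)(1+\sigma^2/\varepsilon^2)\big)$ stochastic gradients per agent. For every agent $j$ and every edge $\{j,l\}$,
$$\mathbb E\|\nabla f_j(\theta^j)\|^2\le\varepsilon^2,\qquad\big(\mathbb E\|\theta^j-\theta^l\|^2\big)^{1/2}\le C\,\frac\Delta\varepsilon\min\Big\{1,\frac{\eta\log N}\varepsilon\Big\}.$$

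### 4.2 Comparison with generalized consensus

**Proposition 1** (Guarantees for g-CDSGD). Let Assumptions 1 and 2 hold, and let $\Theta$ solve (1) with $V_\lambda(\Theta)\le V_\lambda(0)$.

(a) If $\lambda=\varepsilon^2/(4\Delta)$, then $\mathrm{Opt}\le\varepsilon$ and $\mathrm{Con}\le4\Delta/\varepsilon$.

(b) If the losses are convex and $\lambda=\varepsilon^4/(\eta^2\Delta)$, then $\mathrm{Opt}\le\varepsilon$ and $\mathrm{Con}\le2\eta\Delta/\varepsilon^2$.

*Remark 2.* The resulting convex rate $(\Delta/\varepsilon)\min\{1,\eta/\varepsilon\}$ is tight on rings, as shown at the end of Section A.3. For small $\eta$, nonconvexity therefore costs a factor of order $\sqrt{\log N}$ in the minimax trade-off, and only a constant factor on a ring.

**Theorem 5** (Suboptimality of g-CDSGD). Consider a ring of $m\ge C$ agents, with $\eta=140\varepsilon/m$ and $L\Delta/\varepsilon^2\ge Cm^3$. There are losses satisfying Assumptions 1 and 2 such that, for every $\lambda\ge0$, every solution of (1) with $\mathrm{Opt}\le\varepsilon$ has
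$$\mathrm{Con}\ge c\,\frac\Delta\varepsilon\,m^{-1/2}(\log m)^{-1/4}.$$

By Theorem 3, the same losses admit $\mathrm{Opt}\le\varepsilon$ with $\mathrm{Con}\le C\Delta/(\varepsilon m)$. No choice of $\alpha$ and $\omega$ closes this gap, even one made with knowledge of the losses.

## 5 Conclusion and Future Work

Nonconvex losses admit a consensus-optimality trade-off that is linear in the dissimilarity of neighbors, with a worst-case overhead of order $\sqrt{\log N}$. A quadratic consensus penalty can fail to attain it, while stopping shared runs at different times does attain it.

The results concern approximate stationary points, which need not be local minima. The lower bounds use constructed losses in high dimension, and messages in Algorithm 3 contain whole runs. Open problems include attaining the factor $\sqrt{\log N}$ with short local messages and finding the trade-off for second-order stationary points.

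## References

1. Z. Jiang, A. Balu, C. Hegde, S. Sarkar. On consensus-optimality trade-offs in collaborative deep learning. arXiv:1805.12120, 2018.
2. Z. Jiang, A. Balu, C. Hegde, S. Sarkar. Collaborative deep learning in fixed topology networks. *NIPS*, 2017.
3. X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? *NIPS*, 2017.
4. A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. arXiv:2003.10422, 2020.
5. L. Versini, P. Mangold, A. Dieuleveut. Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021, 2026.
6. J. Zeng, W. Yin. On nonconvex decentralized gradient descent. *IEEE Trans. Signal Processing*, 2018.
7. R. Nassif, S. Vlaski, C. Richard, A. Sayed. Learning over multitask graphs, Part I: stability analysis. *IEEE Open J. Signal Processing*, 2020.
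8. F. Hanzely, P. Richtárik. Federated learning of a mixture of global and local models. arXiv:2002.05516, 2020.
9. K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, G. Shamir. Reproducibility in optimization: theoretical framework and limits. arXiv:2202.04598, 2022.
10. M. Hopkins, R. Impagliazzo, C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.
11. G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
12. S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. *SoCG*, 1999.
13. J. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
14. M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.
15. C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Information Theory*, 2018.
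16. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
17. Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
18. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
19. A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.

## A Supplementary Materials

### A.1 Proofs of main lemmas

**Proof of Lemma 1.** (i) Consider the points with $a(z_i)>0$. By the Poisson mapping theorem, the pairs $(z_i,T_i/a(z_i)^2)$ have intensity $a^2Q\otimes\mathrm{Leb}$. The reciprocal scores therefore form a homogeneous Poisson process with independent marks of law $a^2Q/\|a\|^2$. The ratio of its first two arrivals is uniform on $[0,1]$. Thus the winner $z$, the runner-up $z'$ and the uniform variable $t=1-S_2/S_1$ are independent. The norm bound follows from $x_z(0)=0$ and Cauchy–Schwarz.

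(ii) Put $a_s=(1-s)a+sb$ for $s\in[0,1]$. We first show that $s\mapsto\theta(a_s)$ is almost surely absolutely continuous. For each $s$ we have $a_s\ge a/2$ or $a_s\ge b/2$, so the second-largest score is bounded below uniformly in $s$. Since $a$ and $b$ are bounded, only finitely many Poisson points can rank first or second.

The square roots of the scores are affine in $s$. Hence $[0,1]$ splits into finitely many intervals with a fixed winner and runner-up, and $\theta(a_s)$ is Lipschitz on each. The stopping time $t$ is continuous in $s$. When the winner changes, $t=0$ and the output is $0$ from both sides. This proves absolute continuity.

Fix $s\in(0,1)$ and let $H=\partial_s\log a_s^2=2(b-a)/a_s$ on $\{a_s>0\}$. Almost surely,
$$\frac d{ds}\theta(a_s)=\dot x_z(t)\,\frac{S_2}{S_1}\,\big(H(z)-H(z')\big).$$
Use the independence from (i) and integrate over $t$ first:
$$\mathbb E\Big\|\frac d{ds}\theta(a_s)\Big\|^2\le R^2\,\mathbb E\big(H(z)-H(z')\big)^2\le2R^2\,\mathbb EH(z)^2=\frac{8R^2\|a-b\|^2}{\|a_s\|^2}.$$
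Since $a,b\ge0$, we have $\|a_s\|^2\ge\frac12\min\{\|a\|^2,\|b\|^2\}$. Integrating over $s$ and applying Cauchy–Schwarz proves (ii). ∎

**Proof of Lemma 2.** Since $L\alpha\le1/2$, smoothness gives
$$f(x_{k+1})\le f(x_k)-\frac\alpha2\Big(\|\nabla f(x_k)\|^2+\tfrac12\|g_k\|^2-\|\nabla f(x_k)-g_k\|^2\Big).$$
Sum over $k$ and use $K\alpha=\Delta/\varepsilon_1^2$ to obtain the first claim. On the $k$th segment, $\|\nabla f(x(t))\|\le\|\nabla f(x_k)\|+\frac12\|g_k\|$ and $\dot x=-K\alpha g_k$. These give the other two claims. ∎

**Proof of Lemma 3.** Since $P_j\le NQ$, we have $a_j^2\le N$ and $\mathrm{KL}(P_j\|Q)\le\log N$.

Given the past, the law of $Y_k$ under $P_j$ is $p_k=\mathcal N(\nabla f_j(x_k),vI)$. By Bayes' rule, its law under $Q$ is $q_k=\sum_lw_k(l)\mathcal N(\nabla f_l(x_k),vI)$, whose mean is $g_k$.

For a unit vector $e$, put $\phi(Y)=\langle e,Y-\nabla f_j(x_k)\rangle$. Its second moment is $v$ under $p_k$, and at most $2v$ under $q_k$ by the choice of $K$. Hence
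$$\Big(\int\phi\,(q_k-p_k)\Big)^2\le\int\phi^2(\sqrt{p_k}+\sqrt{q_k})^2\int(\sqrt{p_k}-\sqrt{q_k})^2\le6v\,\mathrm{KL}(p_k\|q_k).$$
Maximizing over $e$ gives $\|g_k-\nabla f_j(x_k)\|^2\le6v\,\mathrm{KL}(p_k\|q_k)$. The chain rule for relative entropy now yields
$$\mathbb E_{P_j}\frac1K\sum_k\|g_k-\nabla f_j(x_k)\|^2\le\frac{6v\log N}K=6\varepsilon_1^2.$$
By Lemma 2, $\mathbb E_{P_j}G_{f_j}^2\le16\varepsilon_1^2$. So $P_j(G_{f_j}\le8\varepsilon_1)\ge3/4$, which proves the bounds on $\|a_j\|$.

The chain rule also gives
$$\big\|\sqrt{dP_j/dQ}-\sqrt{dP_l/dQ}\big\|^2\le\mathrm{KL}(P_j\|P_l)\le\frac{K\eta_{jl}^2}{2v}=\frac{\eta_{jl}^2\log N}{2\varepsilon_1^2}.$$
Moreover, $|G_{f_j}-G_{f_l}|\le\eta_{jl}$ on every run, and $\chi$ is 1-Lipschitz. Therefore
$$\|a_j-a_l\|\le\frac{\eta_{jl}}{\varepsilon_1}\Big(\sqrt{\tfrac12\log N}+\tfrac18\Big)\le\frac{\eta_{jl}\sqrt{\log N}}{\varepsilon_1}.$$
Finally, $a_j(z)>0$ implies $G_{f_j}<16\varepsilon_1$. Lemma 2 gives the two path bounds, because $320\varepsilon_1^2\le\varepsilon^2/16$. ∎

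**Proof of Lemma 4.** Define a map from $\mathbb R^D$ to the unit sphere of $\mathbb R^{2^{DM}}$ by
$$\Phi(u)=\bigotimes_{i=1}^D\big(\cos(u_i/4),\ \sin(u_i/4)\big)^{\otimes M}.$$
Each factor is orthogonal to its derivative. So for a unit vector $e$ we have $\|\partial_e\Phi\|^2=M/16$ and $\|\partial_e^2\Phi\|\le\sqrt3M/16$. Since $0\le\cos r\le e^{-r^2/2}$ for $|r|\le1$,
$$\langle\Phi(u),\Phi(u')\rangle\le e^{-M\|u-u'\|^2/32}\qquad\text{when }\|u\|,\|u'\|\le2.\tag{4}$$

Let $J_0=[0,\frac14]+\mathbb Z$ and $J_1=[\frac12,\frac34]+\mathbb Z$. Fix smooth functions, independent of $D$ and $M$, as follows.

- The function $\psi:\mathbb R\to[0,1]$ is 1-periodic, equal to $0$ on $J_0$ and to $1$ on $J_1$.
- The functions $q_0,q_1$ are 1-periodic, with $q_i'=-1$ outside $J_i$. Adding a constant, we arrange that $q_0\ge q_1$.
- The function $S:[0,\infty)\to[0,1]$ is nonincreasing, equal to $1$ on $[0,\frac1{200}]$ and to $0$ on $[\frac1{100},\infty)$.

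Choose $0<\kappa\le1/400$ with $\kappa(2+\|\psi'\|_\infty)<1$. Write $h(x)=\sqrt{1+\|x\|^2}-1$ and abbreviate $S=S(\|u-p\|)$. Set
$$F_p(u,y,t)=h(u-p)+h\big(y-\psi(t)\Phi(u)\big)+(1-S)q_0(t)+Sq_1(t)+\kappa h(t).$$

The gradient and Hessian of $h$ have norm at most $1$. Thus $F_p$ is Lipschitz and coercive, its Hessian has norm $O(M)$, and its initial gap is $O(1)$. The terms involving $p$ form a function of $(u-p,t)$ whose Hessian has norm $O(1)$. This proves (i).

Suppose $\|\nabla F_p\|\le\kappa$ at $(u,y,t)$. The $y$-derivative gives $\|\nabla h(y-\psi\Phi)\|\le\kappa$, so $\|y-\psi\Phi\|\le2\kappa$. The $t$-derivative then gives
$$|(1-S)q_0'(t)+Sq_1'(t)|\le\kappa(2+\|\psi'\|_\infty)<1.$$
Consequently, either $t\in J_0$ and $S<1$, or $t\in J_1$ and $S>0$.

In the first case, $\psi(t)=0$ and $r=\|u-p\|>1/200$. The derivative in the direction $(u-p)/r$ equals
$$\frac r{\sqrt{1+r^2}}+(q_1-q_0)S'(r)>\kappa,$$
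which is a contradiction. So the second case holds. It gives $\|u-p\|<1/100$ and $\|y-\Phi(u)\|\le2\kappa$, proving (ii).

Under the hypotheses of (iii), inequality (4) gives $\|\Phi(u)-\Phi(u')\|^2\ge2-2/e>1$. Hence $\|y-y'\|\ge1-4\kappa\ge1/2$. ∎

### A.2 Proofs of the upper bounds

**Proof of Theorem 1.** Part (a) follows from Lemmas 1 and 3 with $R=16\Delta/\varepsilon_1$. When $\rho_{jl}=1$, use $\|\theta^j-\theta^l\|\le2R$.

For (b), define on $Z\times[0,1]$
$$b_j(z,t)=a_j(z)\,\chi\big(2\|\nabla f_j(x_z(t))\|/\varepsilon\big).$$
Lemma 3 and Markov's inequality in $t$ give $9/16\le\|b_j\|^2\le1$. Also $\|b_j-b_l\|\le\|a_j-a_l\|+2\eta_{jl}/\varepsilon$.

Draw a common i.i.d. sequence $(z_i,t_i,U_i)$ from $Q\otimes\mathrm{Unif}[0,1]\otimes\mathrm{Unif}[0,N]$. Agent $j$ outputs $x_{z_i}(t_i)$ for the first $i$ with $U_i<b_j(z_i,t_i)^2$. This point has norm at most $R$ and is $\varepsilon$-stationary for $f_j$. Agents $j$ and $l$ agree whenever the first triple accepted by either is accepted by both. Therefore
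$$\Pr(\theta^j\ne\theta^l)\le\frac{\int|b_j^2-b_l^2|}{\int\max\{b_j^2,b_l^2\}}\le4\|b_j-b_l\|.\qquad∎$$

**Upper bounds in Theorem 2.** Theorem 1(a) gives $\mathbb E\,\mathrm{Opt}^2\le\varepsilon^2/16$ and $\mathbb E\,\mathrm{Con}^2\le(C\rho\Delta/\varepsilon)^2$. By Markov's inequality, some realization has both $\mathrm{Opt}\le\varepsilon$ and $\mathrm{Con}\le2C\rho\Delta/\varepsilon$. Theorem 1(b) gives $\mathrm{Opt}_\infty\le\varepsilon$ almost surely and $\mathbb E\,\mathrm{Con}^2\le C\rho\Delta^2/\varepsilon^2$. ∎

**Upper bounds in Theorem 3.** Let $r=\lfloor\varepsilon/(8\eta\sqrt D)\rfloor$. On $\mathbb Z_m$, let $w$ be the unit vector proportional to $(r+1-|x|)_+$, where $|x|$ is the cyclic distance to $0$. Before normalization, adjacent entries differ by at most $1$, and at least a third of the nonzero entries are at least $(r+1)/2$. Hence $\|w-w(\cdot+1)\|\le C/(r+1)$.

Take $Z=\mathbb Z_m^D$ with counting measure, and put $a_j(z)=\prod_iw(j_i-z_i)$. The matrix $(a_j(z)^2)$ is doubly stochastic. Let $x_z$ be the run (2) with the exact gradients of $\bar f_z=\sum_ja_j(z)^2f_j$. This loss satisfies Assumption 1, so $G_{\bar f_z}\le2\varepsilon_1$ by Lemma 2.

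For fixed $z$, the weights $a_j(z)^2$ form a product measure in $j$. Resampling one coordinate moves $j$ by at most $2r$ hops. The Efron–Stein inequality gives, for every $x$,
$$\sum_ja_j(z)^2\|\nabla f_j(x)-\nabla\bar f_z(x)\|^2\le\tfrac D2(2r\eta)^2\le\varepsilon^2/32.$$
Lemmas 1 and 2 now give
$$\mathbb E\,\mathrm{Opt}^2\le5\varepsilon_1^2+\frac{\varepsilon^2}{32}\le\frac{\varepsilon^2}{16},\qquad\mathbb E\,\mathrm{Con}^2\le\Big(\frac{C\Delta}{\varepsilon(r+1)}\Big)^2.$$
Apply Markov's inequality as above.

If $\varepsilon\ge\eta m\sqrt D$, the same variance estimate with uniform weights gives at most $\varepsilon^2/8$. All agents can then use one $(\varepsilon/2)$-stationary point of the average loss. ∎

**Proof of Theorem 4.** By Lemma 2, a single run of agent $z$ has $\mathbb EG_{f_z}^2\le6\varepsilon_1^2$. It is therefore accepted with probability at least $3/4$, which gives the gradient count. The accepted run satisfies
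$$\mathbb E\int_0^1\|\nabla f_z(x_z(t))\|^2dt\le10\varepsilon_1^2,\qquad\int_0^1\|\dot x_z\|^2dt\le R^2,\qquad R=8\Delta/\varepsilon_1.$$

Condition on the accepted runs. Only the first two arrivals at each agent can affect the two best scores. Also, $a_j(z)>0$ implies $\mathrm{dist}(j,z)<\varepsilon/(2\eta)$. So Algorithm 3 is exactly Algorithm 1 with counting measure on the agents. The affinities do not depend on the runs, and Lemma 1(i) gives
$$\big(\mathbb E\|\nabla f_j(\theta^j)\|^2\big)^{1/2}\le\sqrt{10}\,\varepsilon_1+\varepsilon/2\le\varepsilon.$$

Put $e_j(z)=e^{-\beta\,\mathrm{dist}(j,z)}$. Then $\|a_j\|\ge1/2$ and $\|e_j\|\le\|a_j\|+1/2\le2\|a_j\|$. If $\beta\le1$ and $\{j,l\}$ is an edge,
$$\|a_j-a_l\|\le(e^\beta-1)\min\{\|e_j\|,\|e_l\|\}\le4\beta\min\{\|a_j\|,\|a_l\|\}.$$
Lemma 1(ii) bounds the root-mean-square disagreement by $16R\beta$. If $\beta>1$, use the bound $2R$. ∎

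### A.3 Proofs of the lower bounds

Call a network with $n$ agents *$(D,s)$-spread* if it has the following structure. There are addresses $A_j\in[0,1]^D$ with $\|A_j-A_l\|\le2/s$ on every edge. There is also a jointly distributed index $I\in\{1,\dots,D\}$ and walk of at most $4s$ edges, from $j^-$ to $j^+$, such that:

1. each edge $\{j,l\}$ is traversed at most $12s\pi_{jl}/n$ times in expectation;
2. each of $(j^-,I)$ and $(j^+,I)$ is uniform over all agent-index pairs;
3. $\Pr\big(|A_{j^-,I}-A_{j^+,I}|\ge\frac14\big)\ge\frac18$.

**Lemma 5.** There is an absolute constant $C_1$ with the following property. Let the network be $(D,s)$-spread, with $s\ge C_1\varepsilon/(\eta\sqrt D)$.

(a) If $L\Delta/\varepsilon^2\ge CD$, there are losses satisfying Assumptions 1 and 2 for which $\mathrm{Opt}\le\varepsilon$ implies $\mathrm{Con}\ge c\Delta/(\varepsilon s)$.

(b) If $L\Delta/\varepsilon^2\ge CDs^2$, there are such losses for which $\mathrm{Opt}_\infty\le\varepsilon$ implies $\mathrm{Con}\ge c\Delta/(\varepsilon\sqrt s)$.

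*Proof.* First give agent $j$ the loss $F_{p_j}$ of Lemma 4, with $p_j=A_j/\sqrt D$. Suppose that $\mathrm{Opt}\le\kappa/100$. Call an agent *good* if its gradient has norm at most $\kappa$. At most a fraction $10^{-4}$ of the agents are not good.

For a good agent, Lemma 4(ii) gives $\frac1D\sum_i(\sqrt D\,u^j_i-A_{j,i})^2\le10^{-4}$. So at most a fraction $0.0256$ of its coordinates have error greater than $1/16$. Since $2(0.0257)<1/16$, properties 2 and 3 give an event $\mathcal E$ of probability at least $1/16$ on which both endpoints are good and
$$\|u^{j^-}-u^{j^+}\|\ge\frac1{8\sqrt D}.$$
Let $W$ be the sum of $\|\theta^j-\theta^l\|^2$ over the steps of the walk. Property 1 gives $\mathbb EW\le6s\,\mathrm{Con}^2$.

For (a), take $M=2^{11}D$. On $\mathcal E$, Lemma 4(iii) gives $\|\theta^{j^-}-\theta^{j^+}\|\ge1/2$. Then $W\ge1/(16s)$ by Cauchy–Schwarz, so $\mathrm{Con}\ge c/s$.

For (b), take $M=2^{15}Ds^2$ and suppose that $\mathrm{Opt}_\infty\le\kappa/100$, so that all agents are good. On $\mathcal E$, some step changes $u$ by at least $1/(32s\sqrt D)$. Lemma 4(iii) applied to this step gives $W\ge1/4$. Hence $\mathrm{Con}\ge c/\sqrt s$.

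Finally, rescale to $f_j(\theta)=(\Delta/C_0)F_{p_j}(\theta/B)$, where $B=\kappa\Delta/(100C_0\varepsilon)$. This multiplies gradients by $100\varepsilon/\kappa$ and distances by $B$. The initial gaps are at most $\Delta$, and the smoothness constant is $O(M\varepsilon^2/\Delta)$, which is at most $L$. Neighboring gradients differ by at most $C_1\varepsilon/(s\sqrt D)\le\eta$, where $C_1=200C_0/\kappa$. ∎

**Lower bounds in Theorem 2.** Put $D=\lfloor\frac14\log_2N\rfloor\ge2$ and $s=\lceil C_1\varepsilon/(\eta\sqrt D)\rceil$. We subdivide the edges of a hypercube and replace its vertices by cliques. The agents are the triples
$$(x,i,r)\in\{0,1\}^D\times\{1,\dots,D\}\times\{0,\dots,s-1\}.$$
Under the hypotheses, their number $n=2^DDs$ is at most $N$. Write $x^i$ for $x$ with bit $i$ flipped. The edges are:

- $(x,i,r)\sim(x,i,r+1)$ and $(x,i,s-1)\sim(x^i,i,s-1)$, with weight $1/3$;
- $(x,i,0)\sim(x,i',0)$ for $i\ne i'$, with weight $1/(3D)$.

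The remaining weight goes on the diagonal. The address of $(x,i,r)$ is $x+\frac r{2s}(x^i-x)$, so adjacent addresses differ by at most $1/s$.

Choose $(x,i,r)$ and $I$ independently and uniformly. Walk along the spokes and clique edges through
$$(x,i,r)\to(x,i,0)\to(x,I,0)\to(x^I,I,0)\to(x^I,i,0)\to(x^I,i,r).$$
This takes at most $4s$ steps. In expectation, an edge of the first kind is used at most $4/(2^DD)$ times, and one of the second kind at most $4/(2^DD^2)$ times. This is property 1. Property 2 holds because flipping a bit preserves the uniform distribution. When $i\ne I$, which has probability at least $1/2$, the endpoint addresses differ by $1$ in coordinate $I$. This gives property 3.

Since $1/s\ge c\rho$ and $Ds^2\le C(\log N+\varepsilon^2/\eta^2)$, Lemma 5 proves both bounds. ∎

**Lower bound in Theorem 3.** Put
$$k=\min\big\{\lfloor m/3\rfloor,\ \lfloor\eta m\sqrt D/(4C_1\varepsilon)\rfloor\big\}\ge1,\qquad s=\lceil m/(4k)\rceil.$$
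Then $s\ge C_1\varepsilon/(\eta\sqrt D)$ and $\frac14\le ks/m\le\frac7{12}$. Use the addresses $A_{j,i}=\frac12(1+\cos(2\pi kj_i/m))$. Adjacent addresses differ by at most $\pi k/m\le2/s$.

Choose $j$ and $I$ independently and uniformly, and walk $s$ steps from $j$ in direction $I$. Each edge is used $s/(nD)$ times in expectation, and properties 1 and 2 follow. The difference $X$ between the endpoint addresses in coordinate $I$ satisfies
$$|X|\le1,\qquad\mathbb EX^2=\tfrac12\sin^2(\pi ks/m)\ge\tfrac14.$$
Thus $\Pr(|X|\ge\frac14)\ge\frac3{16}$, which gives property 3. Apply Lemma 5(a), noting that $1/s\ge k/m\ge c\min\{1,\eta\sqrt D/\varepsilon\}$. ∎

For $D=1$, the event $\mathcal E$ already gives $|u^{j^-}-u^{j^+}|\ge1/8$, so Lemma 4(iii) is not needed. The convex losses $h(u-p_j)$ satisfy parts (i) and (ii) of that lemma. They therefore give the same lower bound on rings, as claimed in Remark 2.

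### A.4 Proofs for generalized consensus

**Proof of Proposition 1.** The inequality $V_\lambda(\Theta)\le V_\lambda(0)$ gives $\mathrm{Con}^2\le4\Delta/\lambda$. Equation (1) and Jensen's inequality give $\mathrm{Opt}\le\lambda\,\mathrm{Con}$. These prove (a).

For convex losses, every edge satisfies
$$\langle\nabla f_j(\theta^j)-\nabla f_l(\theta^l),\theta^j-\theta^l\rangle\ge-\eta\|\theta^j-\theta^l\|.$$
By (1) and the symmetry of $\Pi$,
$$\mathrm{Opt}^2=-\frac\lambda{2N}\sum_{j,l}\pi_{jl}\langle\nabla f_j(\theta^j)-\nabla f_l(\theta^l),\theta^j-\theta^l\rangle\le\frac{\lambda\eta}2\,\mathrm{Con}\le\eta\sqrt{\lambda\Delta}.$$
Substituting the value of $\lambda$ proves (b). ∎

**Proof of Theorem 5.** We construct losses with initial gaps at most $2$, neighboring dissimilarity at most $7/m$ and smoothness $O(m^3)$, and we assume $\mathrm{Opt}\le1/20$. Replacing each loss $f$ by $\frac\Delta2f(40\varepsilon\theta/\Delta)$ then gives the theorem, since this only rescales $\lambda$ in (1).

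Each loss is a sum of two blocks in separate variables, so (1) holds in each block. The first block rules out large $\lambda$. The second forces disagreement for every remaining $\lambda$.

*First block.* Let $n=\lceil\log_2(2m)\rceil+1$ and
$$b(u)=n^{-1/2}\big(2^{-k}(\cos2^ku-1,\ \sin2^ku)\big)_{k=0}^{n-1}.$$
Then $b(0)=0$, $\|b'\|=1$ and $\|b''\|=O(m)$. With $p_j=\cos(2\pi j/m)$, use the loss
$$h(u-p_j)+m^2h(y-b(u)).$$
Its initial gap is at most $1$, its neighboring dissimilarity is at most $2\pi/m$, and its smoothness constant is $O(m^3)$.

Every gradient at $\Theta$ has norm at most $\sqrt m/20$, so $\|y_j-b(u_j)\|\le m^{-3/2}$ for all $j$. Also, $|h'(u_j-p_j)|$ is at most $\sqrt2$ times the gradient norm of agent $j$. For large $m$, at least a fifth of the agents have $p_j\ge3/4$. If all of them had $u_j<1/2$, then $\mathrm{Opt}$ would exceed $1/20$. So some $u_j\ge1/2$, and likewise some $u_j\le-1/2$. The increments $v_j=u_{j+1}-u_j$ therefore satisfy $\sum_j|v_j|\ge1$.

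We claim that, in this block,
$$\sum_j\|\theta^{j+1}-2\theta^j+\theta^{j-1}\|\ge\frac1{24\sqrt n}.\tag{5}$$
If some $|v_j|>1$, then $\sum_j|v_j-v_{j-1}|\ge1$ because $\sum_jv_j=0$, and (5) follows.

Otherwise, the increments with $\frac1{2m}\le|v_j|\le1$ have total absolute value at least $1/2$. For each of them choose $0\le k<n$ with $\frac12<2^k|v_j|\le1$. The $k$th component of $b$ traces a circle. Projecting the second difference on its inward normal at $u_j$ gives
$$\|b(u_{j+1})-2b(u_j)+b(u_{j-1})\|\ge\frac{(1-\cos2^kv_j)+(1-\cos2^kv_{j-1})}{2^k\sqrt n}\ge\frac{|v_j|}{6\sqrt n}.$$
These terms sum to at least $1/(12\sqrt n)$. Replacing $b(u_j)$ by $y_j$ changes the sum by at most $4m^{-1/2}$. This proves (5) for large $m$.

On the ring, (1) reads $\nabla f_j(\theta^j)=\frac\lambda2(\theta^{j+1}-2\theta^j+\theta^{j-1})$. Hence $\mathrm{Opt}\ge\lambda/(48m\sqrt n)$, and so $\lambda\le\lambda_0:=3m\sqrt n$.

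*Second block.* For large $m$, choose an integer $1\le k<m/2$ such that
$$q:=1-\cos(2\pi k/m)\asymp\frac1{m\sqrt{\lambda_0}}.$$
Put $A=1/(m\sqrt{2q})$ and use the scalar loss $\frac12A^2x^2-A\cos(2\pi kj/m)\,x$. Its initial gap is at most $1/2$, its neighboring dissimilarity is at most $1/m$, and its smoothness constant is $O(1)$.

The unique solution of (1) in this block is $x_j=A\cos(2\pi kj/m)/(A^2+\lambda q)$. For every $\lambda\le\lambda_0$, it follows that
$$\mathrm{Con}\ge\frac{A\sqrt q}{A^2+\lambda_0q}\asymp\lambda_0^{-1/2}\asymp m^{-1/2}(\log m)^{-1/4}.\qquad∎$$
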